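# A Lipschitz Parametrization with Dimension-Free Distortion for Optimization over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Cayley parametrization of the Stiefel manifold $\mathrm{St}(p,N)$ loses mobility far from its center point, and algorithms based on it change the center point as they run. We ask how uniform the mobility of one fixed parametrization by a Euclidean space can be, if it need not be smooth or injective. Uniformity is measured by the distortion, the product of the Lipschitz and co-Lipschitz constants. For all $N\ge3$ and $p\le N$, with $\mathrm{SO}(N)$ in place of $\mathrm{St}(N,N)$, we prove that (i) there is a parametrization with $\mathcal O(Np^{3/2})$ variables whose distortion is bounded by an absolute constant, and (ii) every parametrization with finitely many variables has distortion at least $\sqrt2$. The map in (i) turns every continuously differentiable cost into an unconstrained Lipschitz cost without spurious local minimizers, whose descent slope is everywhere within an absolute factor of the Riemannian gradient norm. Result (i) is an existence theorem, and no fast evaluation is claimed.**

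***Index Terms*—Stiefel manifold, orthogonal group, Cayley parametrization, mobility, Lipschitz quotient, lower bound**

## I. Introduction

Let $N\ge3$, $1\le p\le N$ and $\mathrm{St}(p,N):=\{X\in\mathbb R^{N\times p}\mid X^{\mathrm T}X=I_p\}$. Put $\mathcal M:=\mathrm{St}(p,N)$ for $p<N$ and $\mathcal M:=\mathrm{SO}(N)$ for $p=N$. Our starting point is the following problem.

**Problem I.1.** *Given a continuously differentiable $f:\mathbb R^{N\times p}\to\mathbb R$,*
$$\text{minimize } f(X)\ \text{ over } X\in\mathcal M. \tag{1}$$

Kume and Yamada [1] move (1) to a vector space by composing $f$ with an inverse Cayley transform. Their mobility analysis [1, Remark III.4(c)] identifies the drawback: far from the origin, a unit change of the variable may produce almost no change on $\mathcal M$. They respond by changing the center point and restarting. This strategy is developed in [2], [3], and dynamic trivializations [4] also change the parametrization during the run. Householder products give surjective parametrizations [5], and local condition numbers of Stiefel retractions are studied in [6]. A general account of how smooth parametrizations affect local minimizers and stationary points is given in [7].

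The mobility analysis leads to a question about the parametrization alone.

**Problem I.2.** *Find one map $\Psi:\mathbb R^n\to\mathcal M$ and a constant $\kappa$, as small as possible, such that*
$$\mathbb B(\Psi(x),\ell)\subset\Psi(\mathbb B(x,\ell))\subset\mathbb B(\Psi(x),\kappa\ell)\qquad(x\in\mathbb R^n,\ \ell>0). \tag{2}$$

Here $\mathbb B$ denotes a closed ball, Euclidean in $\mathbb R^n$ and Riemannian in $\mathcal M$. Condition (2) asks for mobility between $1$ and $\kappa$ at every point, at every scale, and toward every direction of $\mathcal M$.

Maps satisfying (2) are the Lipschitz quotients of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [8]. For $n=\dim\mathcal M$ they include the maps of bounded length distortion [9]. The classical cube-to-hemisphere construction gives such maps onto spheres, with a constant that grows with the dimension, and the survey in [10] records few high-dimensional examples. The closest positive result is that of Terng and Thorbergsson [11]: a compact connected Lie group is the image of an infinite-dimensional Hilbert space under a Riemannian submersion. Thus $\kappa=1$ is possible for $\mathrm{SO}(N)$ with infinitely many variables. With finitely many, classical fibration arguments [12] exclude smooth solutions, and homotopy lifting is also known for proper maps with $\kappa$ close to $1$ [13], [14]. We know of no earlier finite-dimensional solution of Problem I.2 with $\kappa$ independent of $N$ and $p$.

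In this paper, we prove that

(i) (2) holds with an absolute constant $\kappa$ and $n=\mathcal O(Np^{3/2})$ (Theorem IV.1);

(ii) (2) forces $\kappa\ge\sqrt2$ for every finite $n$ (Theorem V.1).

The infimum of $\kappa$ in Problem I.2 therefore lies between $\sqrt2$ and an absolute constant, for all $N$ and $p$. Since $\dim\mathcal M\ge Np/3$, the number of variables in (i) is optimal up to a factor $\mathcal O(\sqrt p)$.

The construction starts from a product of $\mathcal O(\sqrt p)$ matrix exponentials, which has uniform mobility inside a ball of controls. On the boundary of the ball, motion is blocked at controls that describe approximate geodesics. These geodesics are long, so they can be shortened. In Sec. III we use this to put dents in the ball, so that from every boundary point one can move inward without changing the point of $\mathcal M$. In Sec. IV we fold $\mathbb R^n$ onto a close approximation of the dented ball. Sec. V proves the lower bound.

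**Notation.** The metric on $\mathcal M$ is induced by the Frobenius inner product, and $\mathrm{dist}$ is its Riemannian distance. $Q_{N,N}$ is the space of skew-symmetric $N\times N$ matrices, $\mathrm{skew}(Z):=(Z-Z^{\mathrm T})/2$, and $[Y,Z]:=YZ-ZY$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm, and a prime is the derivative in $t\in[0,1]$. The symbol $\mathcal O(a)$ denotes a quantity whose norm is at most an absolute constant times $a$.

## II. Preliminary

**Definition II.1** (Distortion). A map $\Psi:\mathbb R^n\to\mathcal M$ has *distortion at most $\kappa$* if it satisfies (2) after its variable is rescaled by a positive constant.

The next proposition records what (2) gives for Problem I.1.

**Proposition II.2** (Landscape of $f\circ\Psi$). *Let $\Psi$ satisfy (2), and let $X=\Psi(x)$.*

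*(a) $\Psi$ is onto, and $x$ is a local minimizer of $f\circ\Psi$ if and only if $X$ is a local minimizer of $f$ on $\mathcal M$.*

*(b) The descent slope*
$$\limsup_{\ell\downarrow0}\ \frac1\ell\max_{\tilde x\in\mathbb B(x,\ell)}\big(f(\Psi(x))-f(\Psi(\tilde x))\big)$$
*lies between $\|\mathrm{grad}f(X)\|_F$ and $\kappa\|\mathrm{grad}f(X)\|_F$.*

*(c) Wherever $\Psi$ is differentiable, and hence almost everywhere, all $\dim\mathcal M$ singular values of $\mathrm d\Psi(x)$ lie in $[1,\kappa]$.*

*Proof.* By (2), $\Psi$ is onto, continuous and open, which gives (a). The largest decrease of $f$ on $\mathbb B(X,\ell)$ is $\ell\|\mathrm{grad}f(X)\|_F+o(\ell)$, which gives (b). For (c), $\Psi$ is $\kappa$-Lipschitz. Given a unit tangent vector $V$, choose $x_\ell\in\mathbb B(x,\ell)$ with $\Psi(x_\ell)=\mathrm{Exp}_X(\ell V)$. A limit point $v$ of $(x_\ell-x)/\ell$ satisfies $|v|\le1$ and $\mathrm d\Psi(x)v=V$. ∎

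**Lemma II.3** (Local criterion). *Let $\Psi:\mathbb R^n\to\mathcal M$ be continuous. Suppose that, for each $x$, every $Y$ sufficiently close to $\Psi(x)$ has a preimage within distance $\mathrm{dist}(\Psi(x),Y)$ of $x$. Then the first inclusion in (2) holds.*

*Proof.* Fix $x_0$ and $Y$. Minimize $\mathrm{dist}(\Psi(x),Y)$ over the nonempty compact set
$$\{x\mid |x-x_0|+\mathrm{dist}(\Psi(x),Y)\le\mathrm{dist}(\Psi(x_0),Y)\}.$$
If the minimum were positive, we could lift a short step along a minimizing geodesic toward $Y$. This would stay in the set and lower the minimum. ∎

We use three known results.

**Fact II.4** (Restricted isometries [15], [16, Theorem 2.3]). *For each $\delta\in(0,1)$ there is $c_\delta$ with the following property. For all $N,p$ there is a linear map $\mathcal A:Q_{N,N}\to\mathbb R^k$, $k\le c_\delta Np$, such that*
$$|(\mathcal AY)^{\mathrm T}\mathcal AZ-\mathrm{tr}(Y^{\mathrm T}Z)|\le\delta\|Y\|_F\|Z\|_F \tag{3}$$
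*whenever $Y$ and $Z$ have rank at most $8p$.*

This is the restricted isometry property for rank $16p$, followed by polarization.

**Fact II.5** (Almost round images of a cube, cf. [17]). *For each $\eta\in(0,1)$ there is $c'_\eta$ with the following property. For every $d$ there are $n\le c'_\eta d$ and $C\in\mathbb R^{d\times n}$ with $\|C\|_2\le3$ and*
$$\mathbb B(0,1)\subset C\big([-n^{-1/2},n^{-1/2}]^n\big)\subset\mathbb B(0,1+\eta).$$

We recall the argument because we need the norm bound. Take $C=\sqrt{\pi/(2n)}\,(1+\eta/2)\Gamma$, where $\Gamma$ is a standard Gaussian matrix. The support function of the image at a unit vector $v$ is $n^{-1/2}\|C^{\mathrm T}v\|_1$. Its mean is $1+\eta/2$, and it deviates by more than $\eta/4$ with probability at most $2e^{-\eta^2n/128}$. For $n/d$ large, $\|C\|_2\le3$ with high probability, and the support function is then $3$-Lipschitz. A union bound over an $(\eta/12)$-net of size at most $(36/\eta)^d$ finishes the argument.

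**Fact II.6** (Serre [18, Ch. IV]). *The based loop space of a simply connected closed manifold of positive dimension has nonzero rational homology in infinitely many degrees.*

## III. A Dented Ball of Controls for the Stiefel Manifold

Let $\theta>0$ be a sufficiently small absolute constant. The constants in $\mathcal O(\cdot)$ in the proofs below do not depend on $\theta$. Put
$$\delta:=\theta^4,\qquad R:=\sqrt p/\delta,\qquad m:=\lceil R/\delta\rceil,$$
and fix $\mathcal A$ as in Fact II.4.

**Definition III.1** (Endpoint map). Let $\mathcal U\subset L^2([0,1];\mathbb R^k)$ be the space of functions that are constant on each of $m$ equal subintervals. For $u\in\mathcal U$, put $w(t):=\mathcal A^*u(t)$ and solve $P'=Pw$, $P(0)=I$. Define
$$F(u):=P(1)I_{N\times p}\in\mathcal M,$$
where $I_{N\times p}$ consists of the first $p$ columns of $I$.

Thus $P(1)$ is a product of $m$ exponentials, $F$ is smooth, and $\dim\mathcal U=mk$. This is the parallel transport map of [11], composed with a linear map from a finite-dimensional space and with the projection to $\mathcal M$.

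Call a path $a\in L^2([0,1];Q_{N,N})$ *low-rank* if $\operatorname{rank}a(t)\le8p$ almost everywhere. A Lipschitz path of rank at most $q$ has a derivative of rank at most $2q$, since its difference quotients do. Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and put $\mathcal Ta:=\Pi\mathcal Aa$. Then
$$\langle a,w\rangle=\langle\mathcal Ta,u\rangle. \tag{4}$$

**Lemma III.2** (Mobility inside the ball).

*(a) Every low-rank $a$ satisfies $\|\mathcal Ta\|\le(1+\delta)\|a\|$. If $a$ is Lipschitz and $a,a',b$ are low-rank, then*
$$|\langle\mathcal Ta,\mathcal Tb\rangle-\langle a,b\rangle|\le2\delta\big(\|a\|+\|a'\|/R\big)\|b\|. \tag{5}$$

*(b) Let $\|u\|\le4R$ and $y:=P^{\mathrm T}\Omega P$, where $\Omega\in Q_{N,N}$ is constant and has rank at most $2p$. Then $y'=[y,w]$ and $\|y'\|\le16R\|y\|$. For every low-rank $b$,*
$$\langle\mathcal Ty,\mathcal Tb\rangle=\langle y,b\rangle+\mathcal O(\delta)\|y\|\|b\|,\qquad \|\mathcal Ty\|=(1+\mathcal O(\delta))\|y\|. \tag{6}$$

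*(c) For $\|u\|\le4R$, every vector in the range of $\mathrm dF(u)^*$ equals $\mathcal Ty$ for some $y$ as in (b). All $\dim\mathcal M$ singular values of $\mathrm dF(u)$ lie in $[1/2,2]$.*

*Proof.* (a) The first claim follows from (3). For the second, write
$$\langle\mathcal Ta,\mathcal Tb\rangle=\langle\mathcal Aa,\mathcal Ab\rangle-\langle(\mathrm{id}-\Pi)\mathcal Aa,\mathcal Ab\rangle.$$
Apply (3) and the Poincaré inequality $\|(\mathrm{id}-\Pi)\mathcal Aa\|\le\|\mathcal Aa'\|/m$.

(b) Differentiation gives $y'=[y,w]$. Testing $w(t)$ against skew parts of rank-one matrices gives $\|w(t)\|_2\le2|u(t)|$. Since $\|y(t)\|_F=\|\Omega\|_F=\|y\|$ for all $t$, we get $\|y'\|\le4\|u\|\|y\|$. Now (6) follows from (5).

(c) With $X=F(u)$, we have
$$\mathrm dF(u)v=\Big(\int_0^1P\,(\mathcal A^*v)\,P^{\mathrm T}dt\Big)X.$$
Hence $\mathrm dF(u)^*V=\mathcal Ty$ with $\Omega=\mathrm{skew}(VX^{\mathrm T})$. Write the tangent vector as $V=XA+X_\perp B$, where $A$ is skew and $[X\ X_\perp]$ is orthogonal. Then
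$$\|V\|_F^2=\|A\|_F^2+\|B\|_F^2,\qquad\|\Omega\|_F^2=\|A\|_F^2+\tfrac12\|B\|_F^2,$$
and (6) gives the bounds. ∎

For the rest of this section, $u$ lies in the shell
$$\mathcal S:=\{u\in\mathcal U\mid R/2\le\|u\|\le2R\}.$$
Call $\nu\in\mathcal U$ *almost horizontal at $u$* if its distance from the range of $\mathrm dF(u)^*$ is at most $\delta R$. We will deform the ball so that no normal to a boundary piece is almost horizontal.

**Definition III.3** (Test loops). A *test loop* is a Lipschitz path $\xi:[0,1]\to Q_{N,N}$ with
$$\xi(0)=\xi(1)=0,\qquad\operatorname{rank}\xi(t)\le3p,\qquad\|\xi(t)\|_2\le\theta,\qquad\|\xi'\|\le3\theta R.$$
For $s\in[0,1]$, put $\zeta_s:=(e^{s\xi})'e^{-s\xi}$.

The formula for the derivative of the exponential gives
$$\zeta_s=\int_0^se^{\sigma\xi}\xi'e^{-\sigma\xi}d\sigma,\qquad \partial_s\zeta_s=e^{s\xi}\xi'e^{-s\xi}=\xi'+[\xi,\zeta_s]. \tag{7}$$
Since $\xi$ and $e^{s\xi}-I$ have rank at most $3p$, both $\zeta_s$ and $\partial_s\zeta_s$ have rank at most $6p$. Both have norm at most $3\theta R$. In particular,
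$$\|\mathcal T\zeta_s\|\le4\theta R,\qquad R/4\le\|u+\mathcal T\zeta_s\|\le3R\quad(u\in\mathcal S). \tag{8}$$

The first of our two main lemmas is a quantitative form of the instability of long geodesics. Its averaging step follows the idea of Myers' theorem [19].

**Lemma III.4** (Shortening). *If $u\in\mathcal S$ is almost horizontal at $u$, then some test loop satisfies*
$$\|u+\mathcal T\zeta_1\|<\|u\|-\theta^3R.$$

*Proof.* Write $u=\mathcal Ty+\mathcal O(\delta R)$, with $y=P^{\mathrm T}\Omega P$ as in Lemma III.2. By (6), $\|y\|=\|u\|+\mathcal O(\delta R)$.

*Step 1: $w$ is close to $y$ on small subspaces.* By (4) and (6), every low-rank $b$ satisfies
$$\langle w-y,b\rangle=\mathcal O(\delta R)\|b\|.$$
Let $Y$ be a continuous path of $N\times N$ matrices with rank at most $3p$ and spectral norm at most $1$. Put $Z=(w-y)Y$ and $b=\mathrm{skew}(ZY^{\mathrm T})$. Then $b$ is low-rank, $\|b\|\le\|Z\|$, and $\langle w-y,b\rangle=\|Z\|^2$. So $\|Z\|=\mathcal O(\delta R)$. Applying this to $Y^{\mathrm T}$ as well and transposing, we obtain
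$$\|[Y,w-y]\|=\mathcal O(\delta R). \tag{9}$$

*Step 2: a rotation that moves $\Omega$.* Choose a subspace of dimension $q\in[3,3p]$ containing the range of $\Omega$, with orthonormal basis $e_1,\dots,e_q$. For $E_{ij}:=e_ie_j^{\mathrm T}-e_je_i^{\mathrm T}$, a direct computation gives
$$\sum_{i<j}\|[E_{ij},\Omega]\|_F^2=2(q-2)\|\Omega\|_F^2.$$
Let $J$ be the sum of $\pm E_{ij}$ over a uniformly random maximum matching of $\{1,\dots,q\}$, with independent uniform signs. Each pair occurs with probability at least $1/q$, and cross terms have mean zero. Hence some $J$ satisfies
$$\|J\|_2\le1,\qquad\operatorname{rank}J\le3p,\qquad\|[J,\Omega]\|_F^2\ge\tfrac23\|\Omega\|_F^2.$$
The operator $[J,\cdot]$ is skew-adjoint with norm at most $2$. Also, $|e^{\mathrm i\sigma\lambda}-1|\ge|\lambda|\sin\sigma$ for $|\lambda|\le2$ and $0\le\sigma\le1$. Therefore
$$\|e^{\sigma J}\Omega e^{-\sigma J}-\Omega\|_F^2\ge\tfrac23\sin^2\!\sigma\,\|\Omega\|_F^2\qquad(0\le\sigma\le1). \tag{10}$$

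*Step 3: the test loop.* Put
$$\chi(t):=\theta\sin\pi t,\qquad G(t):=e^{-t\Omega/2}P(t),\qquad\xi:=\chi\,G^{\mathrm T}JG,\qquad h:=e^{\xi}.$$
Then $G^{\mathrm T}\Omega G=y$, and $G'=Ga$ with $a:=y/2+(w-y)$. Consequently
$$\xi'=[\xi,a]+\chi'G^{\mathrm T}JG,\qquad \zeta_1=[h-I,a]h^{-1}+\chi'G^{\mathrm T}JG.$$
The last term has norm $\mathcal O(\sqrt p)=\mathcal O(\delta R)$. By (9) with $Y=\xi$,
$$\|\xi'\|\le\theta\|y\|+\mathcal O(\delta R)\le3\theta R,$$
so $\xi$ is a test loop. By (9) with $Y=h-I$,
$$y+\zeta_1=\tfrac12(y+hyh^{-1})+\mathcal O(\delta R).$$

Since $hyh^{-1}=G^{\mathrm T}e^{\chi J}\Omega e^{-\chi J}G$, the parallelogram law and (10) give
$$\big\|\tfrac12(y+hyh^{-1})\big\|^2\le\Big(1-\frac16\int_0^1\sin^2\chi\,dt\Big)\|y\|^2\le\Big(1-\frac{\theta^2}{18}\Big)\|y\|^2.$$
The path $y+\zeta_1$ has rank at most $8p$. Lemma III.2(a) now yields
$$\|u+\mathcal T\zeta_1\|\le(1+\delta)\|y+\zeta_1\|+\mathcal O(\delta R)\le\Big(1-\frac{\theta^2}{36}\Big)\|u\|+\mathcal O(\theta^4R).$$
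As $\|u\|\ge R/2$, this proves the lemma for small $\theta$. ∎

In the Hilbert space of [11], loops act by isometries that preserve the endpoint. This action is lost on $\mathcal U$, but the following consequence of it survives.

**Lemma III.5** (Almost horizontal vectors are almost stationary). *Let $u\in\mathcal S$, let $\xi$ be any test loop, and put $\nu_s:=u+\mathcal T\zeta_s$. If $\nu_s$ is almost horizontal at $u$ for some $s\in[0,1]$, then $\partial_s\|\nu_s\|=\mathcal O(\delta R)$ at that $s$.*

*Proof.* Write $\nu_s=\mathcal Ty+\mathcal O(\delta R)$, with $y$ as in Lemma III.2. By (6) and (8), $\|y\|=\mathcal O(R)$.

Put $c:=[\xi,y]$. It has rank at most $4p$, so $c$ and $c'$ are low-rank. Using $c'=[\xi',y]+[\xi,y']$ and the constancy of $\|y(t)\|_F$, we get $\|c\|+\|c'\|/R=\mathcal O(R)$.

The form $\mathrm{tr}([A,B]^{\mathrm T}C)$ is alternating on $Q_{N,N}$. Integration by parts and $y'=[y,w]$ therefore give $\langle y,\xi'\rangle=-\langle c,w\rangle$. Likewise $\langle y,[\xi,\zeta_s]\rangle=-\langle c,\zeta_s\rangle$ and $\langle c,y\rangle=0$. By (7), (4) and two uses of (5),
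$$\begin{aligned}
-\langle y,\partial_s\zeta_s\rangle&=\langle\mathcal Tc,u\rangle+\langle c,\zeta_s\rangle\\
&=\langle\mathcal Tc,\nu_s\rangle+\mathcal O(\delta R^2)\\
&=\langle\mathcal Tc,\mathcal Ty\rangle+\mathcal O(\delta R^2)\\
&=\langle c,y\rangle+\mathcal O(\delta R^2)=\mathcal O(\delta R^2).
\end{aligned}$$
Finally, (6) gives
$$\|\nu_s\|\,\partial_s\|\nu_s\|=\langle\nu_s,\mathcal T\partial_s\zeta_s\rangle=\langle y,\partial_s\zeta_s\rangle+\mathcal O(\delta R^2),$$
and $\|\nu_s\|\ge R/4$. ∎

We now define the dents. Since $\mathrm dF$ has full rank on $\mathcal S$, the set of $u\in\mathcal S$ that are almost horizontal at $u$ is compact. For a fixed test loop, the inequality in Lemma III.4 is an open condition on $u$. Hence finitely many test loops $\xi^1,\dots,\xi^L$ suffice for all such $u$. (If there is no such $u$, take the zero loop.) Define
$$\rho(u):=\min_{1\le j\le L,\ 0\le s\le1}\big(\|u+\mathcal T\zeta^j_s\|+\theta^3Rs\big)\qquad(u\in\mathcal U). \tag{11}$$
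The function $\rho$ is $1$-Lipschitz. The *dented ball* $\{\rho\le R\}$ is a union of Euclidean balls with centers near the origin.

**Proposition III.6** (Descent along fibers). *For every $u\in\mathcal S$ there is a smooth unit-speed curve $\gamma$ with $\gamma(0)=u$ such that, for all small $\tau\ge0$,*
$$F(\gamma(\tau))=F(u),\qquad\rho(\gamma(\tau))\le\rho(u)-\delta\tau/4.$$

*Proof.* Choose a minimizer $(j,s)$ in (11), and put $\nu:=u+\mathcal T\zeta_s^j$. Suppose that $\nu$ is almost horizontal at $u$.

If $s=0$, then $\nu=u$ and $\rho(u)=\|u\|$. This contradicts the choice of the loops.

If $s>0$, minimality gives $\partial_s\|u+\mathcal T\zeta_s^j\|\le-\theta^3R$. This contradicts Lemma III.5, because $\delta=\theta^4$ and $\theta$ is small.

Thus the projection of $\nu$ onto $\ker\mathrm dF(u)$ has norm greater than $\delta R$. Choose a unit vector $v$ in this kernel with $\langle\nu,v\rangle\le-\delta R$. Since $F$ is a submersion near $u$, its fiber contains a unit-speed curve $\gamma$ with initial velocity $v$. The smooth function $\|\cdot+\mathcal T\zeta_s^j\|+\theta^3Rs$ majorizes $\rho$ and equals it at $u$. By (8), its derivative along $v$ is at most $-\delta/3$. ∎

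## IV. A Parametrization with Dimension-Free Distortion

**Theorem IV.1** (Upper bound). *There are absolute constants $\kappa_0$ and $c_0$ such that, for all $N\ge3$ and $1\le p\le N$, some map $\Psi:\mathbb R^n\to\mathcal M$ with $n\le c_0Np^{3/2}$ satisfies (2) with $\kappa=\kappa_0$. The map is periodic in each coordinate.*

*Proof. Step 1: straightening the dented ball.* Let $\beta$ equal $0$ on $[0,R/4]$ and $1$ on $[R/2,\infty)$, and let it be affine in between. Define
$$\Lambda(u):=u+\beta(\|u\|)\,\big(\rho(u)-\|u\|\big)\frac{u}{\|u\|},\qquad\Lambda(0):=0.$$
By (8), $\rho(u)-\|u\|=\mathcal O(\theta R)$. For $\|u\|>R/5$, each function $\|u+\mathcal T\zeta_s^j\|-\|u\|$ has gradient $\mathcal O(\theta)$. So $\rho(u)-\|u\|$ is locally $\mathcal O(\theta)$-Lipschitz there.

It follows that $\Lambda-\mathrm{id}$ is $\mathcal O(\theta)$-Lipschitz on all of $\mathcal U$. By the contraction principle, $\Lambda$ is a bijection, and both $\Lambda$ and $\Lambda^{-1}$ are $2$-Lipschitz. Moreover,
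$$\Lambda(u)=u+\mathcal O(\theta R),\qquad\|\Lambda(u)\|=\rho(u)\ \text{ if }\|u\|\ge R/2. \tag{12}$$
By Lemma III.2(c), $\Phi:=F\circ\Lambda^{-1}$ is $4$-Lipschitz on $\mathbb B(0,3R/2)$.

*Step 2: lifts that point inward.* Put $K:=36/\delta$, and let $\|z\|\le3R/2$. We claim that every $Y\in\mathcal M$ with sufficiently small $\ell:=\mathrm{dist}(\Phi(z),Y)$ has a preimage $\tilde z$ under $\Phi$ such that
$$\|\tilde z-z\|\le K\ell,\qquad\text{and}\qquad\|\tilde z\|\le\|z\|-\ell\ \text{ if }\|z\|\ge3R/4. \tag{13}$$

Let $u=\Lambda^{-1}(z)$. By Lemma III.2(c), the pseudoinverse of $\mathrm dF$ lifts a short geodesic of length $\ell$ to a curve of length at most $2\ell$. This proves the claim when $\|z\|<3R/4$.

Otherwise $u$ is in the interior of $\mathcal S$, by (12). First follow the curve of Proposition III.6 for time $16\ell/\delta$. This keeps $F$ fixed and lowers $\rho$ by at least $4\ell$. Then lift the geodesic to $Y$, which raises $\rho$ by at most $2\ell$. The endpoint $\tilde u$ satisfies
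$$F(\tilde u)=Y,\qquad\|\tilde u-u\|\le18\ell/\delta,\qquad\rho(\tilde u)\le\rho(u)-\ell.$$
By (12), $\tilde z:=\Lambda(\tilde u)$ satisfies (13).

*Step 3: folding.* Put $\eta:=1/(6K^2)$, and identify $\mathcal U$ isometrically with $\mathbb R^{mk}$. Fact II.5 gives $n\le c'_\eta mk$ and a linear map $C:\mathbb R^n\to\mathcal U$ of norm at most $3$ such that
$$\mathbb B(0,R)\subset C(\mathcal Q)\subset\mathbb B(0,(1+\eta)R),\qquad\mathcal Q:=[-R/\sqrt n,R/\sqrt n]^n.$$
The cube $\mathcal Q$ has diameter $2R$.

Let $T:\mathbb R^n\to\mathcal Q$ apply to each coordinate the periodic triangle wave with slopes $\pm1$ and range $[-R/\sqrt n,R/\sqrt n]$. Then $T$ is $1$-Lipschitz. For every $x$ and every $v\in\mathcal Q$, there is $\tilde x$ with $T(\tilde x)=v$ and $|\tilde x-x|=|v-T(x)|$. Define the $12$-Lipschitz map
$$\Psi_0:=\Phi\circ C\circ T.$$

*Step 4: the lower mobility bound.* Fix $x$ and put $z=CT(x)$. Take $Y$ at a small distance $\ell>0$ from $\Psi_0(x)$, and let $\tilde z$ be as in (13). Put
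$$g:=(\tilde z-z)/\ell,\qquad\sigma:=R/K^2,$$
so that $\|g\|\le K$. We check that $\|z+\sigma g\|\le R$.

If $\|z\|<3R/4$, this follows from $\sigma K\le R/4$. Otherwise (13) gives $\langle z,g\rangle\le-\|z\|\le-3R/4$, and so
$$\|z+\sigma g\|^2\le(1+\eta)^2R^2-\tfrac32R\sigma+K^2\sigma^2=\Big((1+\eta)^2-\frac1{2K^2}\Big)R^2\le R^2.$$

Hence $z+\sigma g=Cv$ for some $v\in\mathcal Q$. For $\ell\le\sigma$, the point
$$T(x)+\frac\ell\sigma\big(v-T(x)\big)$$
lies in $\mathcal Q$ and is mapped by $C$ to $\tilde z$. Its distance from $T(x)$ is at most $2R\ell/\sigma=2K^2\ell$. Lifting it through $T$ gives $\tilde x$ with $\Psi_0(\tilde x)=Y$ and $|\tilde x-x|\le2K^2\ell$.

By Lemma II.3, $\Psi(x):=\Psi_0(2K^2x)$ satisfies (2) with $\kappa_0=24K^2$. Since $\delta$ and $\eta$ are absolute constants,
$$n\le c'_\eta\,\lceil\sqrt p/\delta^2\rceil\,c_\delta Np\le c_0Np^{3/2}.\qquad∎$$

**Remark IV.2** (On Theorem IV.1).

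(a) (Comparison with [1]). The map $\Psi$ does not depend on $f$ and needs no change of center point. Proposition II.2(b) holds at every $x\in\mathbb R^n$, including the points where $\Psi$ is not differentiable.

(b) (Limitations). The constant $\kappa_0$ is large, and the loops in (11) come from a compactness argument. We give no bound on the cost of evaluating $\Psi$. The convergence analysis of [1] needs a Lipschitz gradient, so it does not apply to $f\circ\Psi$. We do not know whether $n=\mathcal O(Np)$ suffices.

## V. A Lower Bound for Every Finite-Dimensional Parametrization

Flowing toward fibers in order to lift homotopies is an idea from [13], [14]. We use an approximate form of it, which needs no properness and works for every $\kappa<\sqrt2$.

**Theorem V.1** (Lower bound). *Let $N\ge3$ and $1\le p\le N$, and let $n$ be finite. If $\Psi:\mathbb R^n\to\mathcal M$ satisfies (2), then $\kappa\ge\sqrt2$.*

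*Proof.* Suppose that $\alpha:=\kappa^{-2}-1/2>0$. Choose $r>0$ with $4r$ below the injectivity radius of $\mathcal M$, and put
$$\phi(x,Y):=\min\{|\tilde x-x|\mid\Psi(\tilde x)=Y\}.$$
By (2), $\phi$ is $1$-Lipschitz in each variable, and
$$\phi(x,Y)\le\mathrm{dist}(\Psi(x),Y)\le\kappa\,\phi(x,Y).$$

*Step 1: one direction approaches all nearest preimages.* Suppose $0<\phi(x,Y)<r$, and put $\ell=\mathrm{dist}(\Psi(x),Y)$. Extend the minimizing geodesic from $Y$ through $\Psi(x)$ by a further length $\ell$, to a point $Y^-$. Then $\mathrm{dist}(Y,Y^-)=2\ell$. Choose $x^-\in\mathbb B(x,\ell)$ with $\Psi(x^-)=Y^-$.

Every nearest preimage $x^+$ of $Y$ satisfies $|x^+-x|\le\ell$ and $|x^+-x^-|\ge2\ell/\kappa$. Hence
$$2(x^+-x)^{\mathrm T}(x-x^-)=|x^+-x^-|^2-|x^+-x|^2-|x-x^-|^2\ge4\alpha\ell^2.$$
So $v:=(x-x^-)/\ell$ has $|v|\le1$ and satisfies $(x^+-x)^{\mathrm T}v\ge2\alpha\phi(x,Y)$ for all nearest preimages $x^+$.

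As $(x,Y)$ varies, limits of nearest preimages are nearest preimages. The same $v$ therefore works in a neighborhood of $(x,Y)$, with $\alpha$ in place of $2\alpha$. A partition of unity gives a smooth field $v:\mathbb R^n\times\mathcal M\to\mathbb R^n$ with $|v|\le1$ such that
$$(x^+-x)^{\mathrm T}v(x,Y)\ge\alpha\,\phi(x,Y) \tag{14}$$
for all nearest preimages $x^+$, whenever $r/4\le\phi(x,Y)\le3r/4$.

*Step 2: tracking loops.* Let $\mathcal L$ be the space of loops in $\mathcal M$ based at $Y_0:=\Psi(0)$. For $\lambda>0$ and a $\lambda$-Lipschitz loop $\omega\in\mathcal L$, solve
$$x_\omega'=\frac{2\lambda}\alpha\,v(x_\omega,\omega),\qquad x_\omega(0)=0.$$
The solution exists on $[0,1]$ and, for fixed $\lambda$, depends continuously on $\omega$.

The function $\phi(x_\omega(t),\omega(t))$ starts at $0$. By (14), its upper right derivative is at most $-2\lambda+\lambda<0$ whenever its value is in $[r/4,3r/4]$. Thus it never exceeds $r/4$, and
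$$\mathrm{dist}(\Psi(x_\omega(t)),\omega(t))<r\qquad(0\le t\le1). \tag{15}$$

*Step 3: homology.* Let $U:=\{x\mid\mathrm{dist}(\Psi(x),Y_0)<r\}$, and let $\mathcal P$ be the space of paths in $\mathbb R^n$ from $0$ to $U$. Straightening paths shows that $\mathcal P$ is homotopy equivalent to the open set $U\subset\mathbb R^n$. Its homology therefore vanishes above degree $n$.

Define $j:\mathcal P\to\mathcal L$ by applying $\Psi$ to a path and returning to $Y_0$ along the unique minimizing geodesic. By (15), $\omega\mapsto j(x_\omega)$ is homotopic to the inclusion of the $\lambda$-Lipschitz loops in $\mathcal L$. Explicitly, at stage $s$ one follows $\Psi\circ x_\omega$ up to time $s$, crosses to $\omega(s)$ by the minimizing geodesic, and continues along $\omega$.

Every compact family of loops can be deformed to a family of broken geodesics with a common Lipschitz bound. Hence $j$ is surjective on homology, and $H_i(\mathcal L;\mathbb Q)=0$ for $i>n$.

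For $N\ge3$, the fundamental group of $\mathcal M$ is finite, so its universal cover is a simply connected closed manifold. The loop space of this cover is a component of $\mathcal L$. This contradicts Fact II.6. ∎

**Remark V.2** (On Theorem V.1).

(a) (Nonsmoothness is necessary). The same proof recovers the classical obstruction to a $C^1$ solution of (2) with any $\kappa$ (cf. [12]). For such a map, use $\phi(x,Y)=\mathrm{dist}(\Psi(x),Y)$. Where $0<\phi<r$, its gradient in $x$ is continuous and has norm at least $1$, by Proposition II.2(c). A partition of unity gives a bounded smooth field along which $\phi$ decreases at rate at least $1/2$ when $r/4\le\phi\le3r/4$. Steps 2 and 3 then apply.

(b) (Finite dimension is necessary). For $\mathrm{SO}(N)$, the Hilbert space parametrization of [11] has distortion $1$. Theorem V.1 shows that finite-dimensional parametrizations cannot approach this value. The exact infimum in $[\sqrt2,\kappa_0]$ remains open.
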